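# Nearly Tight Bandit Regret for Learning Menus of Two-Part Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers each of $T$ buyers a menu of $\ell$ two-part tariffs for up to $K$ units of a good, and observes only the outcome of each offer. Balcan and Beyhaghi obtained regret of order $T^{1-1/(2\ell+2)}$, the rate of a Lipschitz bandit with $2\ell$ parameters, and asked whether this dependence on $T$ is tight. We show that it is not tight for any $\ell\ge3$, and we determine the optimal exponent to first order in $1/\ell$. Against adversarial buyers, regret $\tilde O(T^{1-1/d})$ is achievable with $d=\min\{2\ell+2,\ \ell+4,\ (\ell+21)/2\}$ and only polylogarithmic dependence on $K$. Conversely, for large $K$ every algorithm has regret $\Omega(T^{1-2/(\ell+2)})$, even with i.i.d. buyers. The optimal exponent is therefore $1-2/\ell+O(1/\ell^2)$. For small $K$ we also obtain regret $\tilde O(K^{(\ell-1)/11}T^{10/11})$, in which the power of $T$ does not depend on the menu length. Our upper bounds are information-theoretic.

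## 1 Introduction

**Overview.** Learning a single posted price from purchase decisions costs regret $\tilde\Theta(T^{2/3})$ (Kleinberg and Leighton, 2003). For mechanisms with many parameters, the usual approach is to place a grid on the parameter space and run a multi-armed bandit algorithm on it. Every additional parameter then worsens the exponent of $T$.

Balcan and Beyhaghi (2024) made this approach work for menus of two-part tariffs, whose revenue is discontinuous in the parameters. For values in $[0,H]$, their bandit regret bound is
$$\tilde O\big(\ell(K+H^{2\ell+1})\,T^{1-1/(2\ell+2)}\big).$$
The exponent is optimal for general Lipschitz rewards in $2\ell$ dimensions (Kleinberg et al., 2008), and they left open whether it is optimal for tariffs. To our knowledge it has not been improved, and the best lower bound has been the $\Omega(T^{2/3})$ inherited from posted pricing.

We show that neither bound is the truth. Write the optimal regret as $T^{1-1/d}$. A grid charges $2$ to $d$ for every tariff, while the correct charge is $1/2$.

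**Problem Setup.** A two-part tariff $(a,b)$ sells $k\ge1$ units for $a+kb$. A menu lists $\ell$ tariffs, and a buyer picks her favorite tariff and quantity, or leaves. The seller may change the menu after every buyer and competes with the best fixed menu of the same length. Valuations are never revealed.

### 1.1 Our Contributions

**Technical challenges and structural properties.** We represent a buyer by the convex curve that gives her surplus as a function of the per-unit fee. A tariff is a point in the plane of this curve, and she selects the point that lies farthest below it. Two such curves, shifted vertically by random amounts of order $\varepsilon$, cross only about $\varepsilon^{-1/2}$ times in expectation. This is the source of the constant $1/2$.

The difficulty is to use this fact when a menu probes a curve at only $\ell$ places, and all $\ell$ of them affect the revenue.

**Online learning under adversarial inputs.** We reduce regret minimization to a certification problem. Given a conjectured distribution of buyers, the task is to find a few test menus such that agreement on the tests implies agreement on the revenue of every menu. We give two constructions. The first uses dyadic boxes and is better for short menus. The second is a chaining argument based on the crossing bound, and it gives the optimal dependence on $\ell$.

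**Lower bound.** We construct a market with about $n^\ell$ equally good menus, in which every tariff is needed and none can be discounted. We then add a fraction of order $n^{-2}$ of buyers who favor one hidden menu. Their behavior reveals nothing until the seller has placed all $\ell$ tariffs correctly at the same time.

### 1.2 Summary of Contributions

| | Previous | This paper |
|---|---|---|
| Upper bound on $d$ | $2\ell+2$, with a factor $K$ in the regret | $\min\{2\ell+2,\ \ell+4,\ (\ell+21)/2\}$, with a factor $\operatorname{polylog}K$ |
| Lower bound on $d$, large $K$ | $3$ | $(\ell+2)/2$ |
| Upper bound on $d$, fixed $K$ | $2\ell+2$ | $11$ |

- Theorem 2 gives a revenue-preserving cover whose loss does not grow with $K$.
- Theorem 3 gives the upper bounds. It improves the exponent of $T$ for every $\ell\ge3$, and the dependence on $K$ for every $\ell$.
- Theorem 4 gives the lower bound. It matches our upper bound on $d$ up to an additive constant.

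### 1.3 Related Work

**Two-part tariffs.** Balcan et al. (2018) bounded the sample complexity of tariff menus, and Balcan et al. (2020) gave algorithms for optimizing them on samples. The online problem is due to Balcan and Beyhaghi (2024). We reuse their idea of giving larger discounts to tariffs with smaller per-unit fees.

**Pricing with limited feedback.** Castiglioni et al. (2026a) learn a multi-dimensional distribution function on a grid from $\tilde O(\varepsilon^{-3})$ one-bit queries in any fixed dimension. They deduce $\tilde O(T^{3/4})$ regret for fixed-price mechanisms with i.i.d. agents, and later improve this in two dimensions (2026b). Our Proposition 7 adapts their sparse family of boxes. This handles the up-front fees, but it still needs a full grid of per-unit fees.

Dai et al. (2026) and Zuo (2026) show that a menu of two lotteries reduces the regret of single-item pricing to $\tilde O(\sqrt T)$. Cesa-Bianchi and Papini (2026) prove lower bounds exponential in the size of the offered set in a different model, combinatorial bandits with winner feedback.

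**Techniques.** Our reduction combines the information-theoretic analysis of Russo and Van Roy (2016) with minimax duality, following Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Chaining, and bounding packings by random sampling, are classical (Dudley, 1978). Hiding a parity is a standard device in lower bounds for statistical queries (Kearns, 1998).

## 2 Model and Preliminaries

A valuation is a nondecreasing function $v:\{0,\dots,K\}\to[0,H]$ with $v(0)=0$. A menu $M$ has at most $\ell$ tariffs $(a_j,b_j)$ with nonnegative fees. A tariff with a fee above $H$ is never used, so restricting fees to $[0,H]$ gives the same model.

The buyer maximizes $v(k)-a_j-kb_j$ over $j$ and $k\ge1$, or leaves with utility zero. Ties go to the larger quantity and then to the smaller index. Her payment is $\operatorname{Rev}(M,v)$. We normalize $H=1$ except in Section 3.3.

**Online Setting.** Valuations $v_1,\dots,v_T$ are fixed in advance. In round $t$ the seller posts a menu $M_t$. The regret is
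$$\sup_M\sum_t\operatorname{Rev}(M,v_t)-\mathbb E\sum_t\operatorname{Rev}(M_t,v_t).$$
Our upper bounds use only the payment as feedback. Our lower bound holds even if the seller also sees the chosen tariff and quantity.

The notation $\tilde O$ hides a constant depending on $\ell$, and $O(\ell)$ powers of the logarithms of $K$, $T$ and the inverse accuracy $1/\varepsilon$. We write $\mu(f)$ for the mean of $f$ under a distribution $\mu$.

**Surplus curves.** Let
$$w_v(b)=\max_{0\le k\le K}\big(v(k)-kb\big),$$
and let $k_v(b)$ be the largest maximizer. The function $w_v$ is convex, takes values in $[0,1]$, and has at most $K+1$ linear pieces. Its slope is $-k_v(b)$ almost everywhere. The function $k_v$ is nonincreasing, and $b\,k_v(b)\le1$.

**Signed menus.** It is convenient to allow negative up-front fees in the analysis. In such a *signed menu*, the *score* of tariff $j$ is $w_v(b_j)-a_j$. Tariff $j$ *wins* if its score is positive and strictly exceeds all the others.

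To *post* a signed menu, the seller adds $c=\max\{0,-\min_j a_j\}$ to every up-front fee, which produces a legal menu. The following lemma is proved in Appendix A.

**Lemma 1.** *Suppose a signed menu is posted. If tariff $j$ wins, the payment is $a_j+c+b_jk_v(b_j)$. If the per-unit fees are fixed, and $a_j$ has a density and is independent of the other up-front fees, then almost surely the seller can tell from the payment whether $j$ wins.*

## 3 Menus of Two-Part Tariffs

### 3.1 Discretization Procedure

Fix a power of two $\varepsilon\le1/(5\ell)$, and define
$$G=\{0\}\cup\{(1-\varepsilon)^i:0\le i\le\lceil\varepsilon^{-1}\ln(K/\varepsilon)\rceil\},\qquad \Gamma=(\varepsilon\mathbb Z\cap[-1,1])\times G.$$
Thus $|G|=\tilde O(\varepsilon^{-1})$ and $|\Gamma|=\tilde O(\varepsilon^{-2})$. Let $\mathcal M$ be the set of signed menus with at most $\ell$ tariffs from $\Gamma$.

For $M\in\mathcal M$, obtain $M^z$ by adding independent uniform variables $z_j\in[0,\varepsilon]$ to the up-front fees. Define the *smoothed revenue*
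$$S_M(v)=\sum_j\Pr_z[\,j\text{ wins in }M^z\,]\,\big(a_j+b_jk_v(b_j)\big).\tag{1}$$
A winning tariff has $-1\le a_j+b_jk_v(b_j)\le v(k_v(b_j))$, so $|S_M|\le1$. By Lemma 1, posting $M^z$ earns at least $S_M(v)$ in expectation.

**Theorem 2.** *For every menu $M^*$, Algorithm 1 returns $M\in\mathcal M$ such that $S_M(v)\ge\operatorname{Rev}(M^*,v)-(5\ell+3)\varepsilon$ for all $v$.*

> **Algorithm 1: Rounding a menu**
> 1. Delete the tariffs with a fee above $1$. Among tariffs with equal per-unit fees, keep only a cheapest one.
> 2. Order the remaining tariffs so that $b_1>b_2>\cdots$.
> 3. Round each $b_j$ down to $b_j'\in G$, and set $a_j'=\varepsilon\lfloor a_j/\varepsilon\rfloor-5j\varepsilon$.

**Proof idea.** A relative change of $\varepsilon$ in a per-unit fee changes a score by $O(\varepsilon)$, however many units are bought. The discounts $5j\varepsilon$ dominate these changes, so buyers can only move to tariffs on which they buy more.

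*Proof of Theorem 2.* Step 1 changes no payment. If $b'_j>0$, then $b_j-b_j'\le\varepsilon b_j\le2\varepsilon b_j'$. Otherwise $b_j\le\varepsilon/K$. In both cases
$$0\le w_v(b_j')-w_v(b_j)\le k_v(b_j')(b_j-b_j')\le2\varepsilon.$$
Hence, in passing from $M^*$ to $M^z$, the score of tariff $j$ rises by an amount in $[(5j-1)\varepsilon,(5j+3)\varepsilon]$.

If $v$ buys nothing from $M^*$, the claim follows from $S_M(v)\ge-5\ell\varepsilon$. Suppose instead that she buys $k$ units on tariff $j$ and pays $p\le1$. Then $j$ has a maximal, nonnegative score in $M^*$, and $k\le k_v(b_j)$.

Almost surely, therefore, some tariff $i\ge j$ wins in $M^z$. Since $b_i'\le b_j$, we have $k_v(b_i')\ge k$. Also $a_i+kb_i\ge p$, because she bought her $k$ units on a cheapest tariff. Thus
$$a_i'+b_i'k_v(b_i')\ge a_i'+kb_i'\ge(1-\varepsilon)(a_i+kb_i)-(5\ell+2)\varepsilon\ge p-(5\ell+3)\varepsilon.\qquad\blacksquare$$

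### 3.2 Online Learning

Our main results are the following two theorems. This section proves the first, and Section 3.3 proves the second.

**Theorem 3.** *For all $\ell$, $K$ and $T$, there is a bandit algorithm for length-$\ell$ menus with regret*
$$\tilde O\big(H\,T^{1-1/d}\big),\qquad d=\min\Big\{2\ell+2,\ \ell+4,\ \frac{\ell+21}{2}\Big\}.$$
*There is also one with regret $\tilde O\big(H\,K^{(\ell-1)/11}\,T^{10/11}\big)$.*

**Theorem 4.** *For every $\ell$ there is $c_\ell>0$ with the following property. If $n\ge16$ is an integer, $K\ge20\ell n$ and $T\le n^{\ell+2}$, then every algorithm has expected regret at least $c_\ell HT/n^2$ against some i.i.d. distribution of buyers. In particular, the regret is $\Omega_\ell(HT^{1-2/(\ell+2)})$ once $K$ exceeds a suitable multiple of $\ell\,T^{1/(\ell+2)}$.*

**Remark.** Take $K=20\ell n$ and $T=n^{\ell+2}$ in Theorem 4. Any regret bound $\tilde O(HK^\alpha T^\beta)$ must then satisfy $\alpha+\beta(\ell+2)\ge\ell$. For $\beta=10/11$ this forces $\alpha\ge(\ell-20)/11$. So the power of $K$ in the second bound of Theorem 3 is optimal up to an additive $19/11$.

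#### 3.2.1 From Certificates to Regret

A *test* is a function $q$ from valuations to $[0,1]$ such that the seller can produce a bit with mean $q(v)$ by posting one random menu to $v$ and reading the payment.

Consider a random signed menu of length at most $\ell$ in which tariff $j$ satisfies the condition of Lemma 1. By that lemma,
$$q(v)=\gamma(v)\Pr[\,j\text{ wins}\,]\quad\text{is a test for }\gamma(v)=1\text{ and for }\gamma(v)=b_jk_v(b_j).\tag{2}$$

**Definition 5.** We say that *$(N,\Lambda)$-certificates exist* if there is a finite family $\mathcal Q$ of tests with the following property. For each finitely supported distribution $\mu$ of valuations, there is a nonempty $Q_\mu\subseteq\mathcal Q$ of size at most $N$ such that
$$|\nu(S_M)-\mu(S_M)|\le\Lambda\Big(\varepsilon+\max_{q\in Q_\mu}|\nu(q)-\mu(q)|\Big)$$
for all $M\in\mathcal M$ and all finitely supported distributions $\nu$.

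**Proposition 6.** *If $(N,\Lambda)$-certificates exist, then some algorithm has regret*
$$O\Big((\ell+\Lambda)\varepsilon T+\Lambda\sqrt{NT\ln|\mathcal M|/\varepsilon}\Big).$$

By minimax duality, it is enough to perform well when the whole sequence of buyers is drawn from a known prior. Algorithm 2 does this. Whenever its regret in a round is large, one of its tests is informative about the best menu. The proof is in Appendix A.

> **Algorithm 2: Learning against a known prior**
>
> In round $t$, let $\mu$ be the posterior distribution of $v_t$.
> 1. With probability $\varepsilon$, run a uniformly random test from $Q_\mu$ and update the posterior with its bit.
> 2. Otherwise, draw $M$ from the posterior distribution of $\arg\max_{M\in\mathcal M}\sum_{s=1}^TS_M(v_s)$, post $M^z$, and ignore the outcome.

In the two constructions below, $\delta$ denotes $\max_{q\in Q_\mu}|\nu(q)-\mu(q)|$.

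#### 3.2.2 Certificates for Short Menus

Once the per-unit fees are fixed, the event that a given tariff wins is an orthant. As in Castiglioni et al. (2026a), we use the fact that few dyadic boxes can carry noticeable mass.

**Proposition 7.** *Certificates exist with $N=\tilde O(\varepsilon^{-\ell-1})$ and $\Lambda=\tilde O(1)$.*

*Proof.* Fix a length $s\le\ell$, fees $b_1,\dots,b_s\in G$ and an index $j$. There are $\tilde O(\varepsilon^{-\ell})$ such choices. Define $X=X(v,z)\in[-2,2)^s$ by
$$X_j=z_j-w_v(b_j),\qquad X_i=w_v(b_i)-z_i+X_j\quad(i\ne j).$$
Tariff $j$ wins in $M^z$ exactly when $X<y$ coordinatewise, where $y_j=-a_j$ and $y_i=a_i-a_j$. Every vector $y$ arises from some signed menu. By (2), the functions $\gamma(v)\Pr_z[X<y]$ with $y\in(\varepsilon\mathbb Z\cap[-2,2])^s$ are tests. We let $\mathcal Q$ consist of these tests.

A *dyadic box* is a product of $s$ half-open intervals of length at least $\varepsilon$, each obtained from $[-2,2)$ by repeated halving. Let $D=1+\log_2(4/\varepsilon)$. Every point of the cube lies in $D^s$ dyadic boxes. Within the cube, every orthant $\{x<y\}$ as above is a disjoint union of at most $D^s$ dyadic boxes.

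Call a box *heavy* if it contains $X$ with probability above $\varepsilon$ under $\mu$, and *light* otherwise. There are at most $D^s/\varepsilon$ heavy boxes. Let $\mathcal B$ consist of the heavy boxes and all dyadic boxes obtained from them by halving one side. Put into $Q_\mu$ the tests at all corners of the boxes in $\mathcal B$, for both choices of $\gamma$. This gives the claimed $N$.

By inclusion–exclusion, for $B\in\mathcal B$ the means of $\gamma\mathbf 1[X\in B]$ under $\mu$ and $\nu$ differ by at most $2^s\delta$.

Every light box $B$ lies in a light member of $\mathcal B$, namely the first light box on a halving path from the whole cube to $B$. So $B$ has probability at most $\varepsilon+2^s\delta$ under both distributions.

Summing over boxes, the two means of $\gamma\mathbf 1[X<y]$ differ by at most $D^s(\varepsilon+2^s\delta)$. By (1), $S_M$ is a combination of at most $2\ell$ members of $\mathcal Q$ with coefficients in $[-1,1]$. $\blacksquare$

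#### 3.2.3 Certificates for Long Menus

We now avoid enumerating the per-unit fees. We begin with the crossing bound.

**Lemma 8.** *Let $v,v'$ be valuations, and let $z$ be uniform on an interval $I$ of length $\varepsilon$. The expected number of $b\in[0,1]$ with $w_v(b)-w_{v'}(b)=z$ is at most*
$$\kappa=O\big(\min\{K,\ \varepsilon^{-1/2}\log(K/\varepsilon)\}\big).$$

*Proof.* The function $u=w_v-w_{v'}$ has at most $2K+1$ linear pieces. Almost surely each piece contains at most one solution, which gives the first bound.

Summing over the pieces, the expected number of solutions equals
$$\frac1\varepsilon\int_0^1|u'(b)|\,\mathbf 1[u(b)\in I]\,db.$$
The interval $[0,\varepsilon/K]$ contributes at most $1$. Cover the rest by $O(\log(K/\varepsilon))$ intervals $[\beta,2\beta]$. On such an interval, $k_v$ and $k_{v'}$ are monotone and at most $1/\beta$, so $u'$ has total variation at most $2/\beta$.

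Split $[\beta,2\beta]$ into $m=\lceil\varepsilon^{-1/2}\rceil$ equal parts. A part on which $u$ is monotone contributes at most $1$. On any other part $u'$ changes sign, so $|u'|$ is at most the variation of $u'$ on that part. These other parts together contribute at most
$$\frac1\varepsilon\cdot\frac\beta m\cdot\frac2\beta\le2\varepsilon^{-1/2}.\qquad\blacksquare$$

Fix an *anchor* tariff $(a_0,b_0)\in\Gamma$ with noise $z_0$. Write $\omega=(v,z_0)$, and let $s_0(\omega)=w_v(b_0)-a_0-z_0$ be the anchor's score. For a rival tariff $x=(a,b)\in\Gamma$ with uniform noise $z\in[0,\varepsilon]$, define
$$F_x(\omega,z)=\mathbf 1[\,w_v(b)-a-z<s_0(\omega)\,],\qquad f_x(\omega)=\mathbb E_zF_x(\omega,z).$$
So $f_x$ is the probability that the anchor beats $x$. Let $\mathcal F=\{f_x:x\in\Gamma\}$. Each $F_x$ is nondecreasing in $z$, and therefore
$$\mathbb E_z[F_xF_{x'}]=\min(f_x,f_{x'}),\qquad \mathbb E_z|F_x-F_{x'}|=|f_x-f_{x'}|.\tag{3}$$

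**Lemma 9.** *There is a number $\chi\ge1$, with $\chi=O(\kappa\log^2|\Gamma|)$, for which the following holds. For every distribution $\lambda$ of $\omega$ and every $\rho\in(0,1]$, the class $\mathcal F$ contains a $\rho$-net in $L^1(\lambda)$ of size at most $\chi\rho^{-2}$.*

*Proof.* Let $\mathcal N$ be a maximal subset of $\mathcal F$ with pairwise distances above $\rho$. It is a $\rho$-net. Draw $s=\lceil2\rho^{-1}\ln|\Gamma|\rceil$ independent pairs $(\omega_i,z_i)$, with $\omega_i\sim\lambda$ and $z_i$ independent and uniform. The *pattern* of $x$ is the set $\{i:F_x(\omega_i,z_i)=1\}$.

Represent each member of $\mathcal N$ by one point of $\Gamma$. By (3), two of these points have the same pattern with probability at most $(1-\rho)^s\le|\Gamma|^{-2}$. With probability at least $1/2$, they all have different patterns. So $|\mathcal N|$ is at most twice the expected number of patterns.

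The pattern of $(a,b)$ is $\{i:\psi_i(b)<a\}$, where $\psi_i(b)=w_{v_i}(b)-z_i-s_0(\omega_i)$. It is thus a prefix of the vertical order of the curves $\psi_i$ at $b$. If some curves meet at $b$, it is also a prefix of the order just beside $b$.

As $b$ sweeps $[0,1]$, the order changes only where curves meet. Each change can be carried out with at most one adjacent transposition for each pair that meets there, and each transposition creates at most one new prefix. By Lemma 8, each pair meets at most $\kappa$ times in expectation. Hence the expected number of patterns is at most $s+1+s^2\kappa$. $\blacksquare$

**Proposition 10.** *For $\ell\ge3$, certificates exist with $N=\tilde O\big(\min\{K,\varepsilon^{-1/2}\}^{\ell-1}\varepsilon^{-8}\big)$ and $\Lambda=O_\ell(1)$.*

**Proof idea.** The probability that the anchor wins is a product with one factor for each rival. We replace each factor by a member of a coarse net, plus corrections. Every correction shrinks the mass of the product, so after about $\ell/2$ corrections the product is negligible under $\mu$.

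We must also verify that it is negligible under the unknown $\nu$. By (3), the absolute value of a correction can be measured using two tariffs that share their noise. The verification therefore fits in a menu of length $\ell$.

*Proof.* Let $L=\ell-1$, $r=\lfloor L/2\rfloor$ and $\rho=\varepsilon^{1/r}$. Fix an anchor and a choice of $\gamma\in\{1,\ b_0k_v(b_0)\}$, and put $\phi=\gamma\,\mathbf 1[s_0>0]$. Extend $\mu$ and $\nu$ to distributions of $\omega$ by drawing $z_0$ independently and uniformly from $[0,\varepsilon]$.

*Step 1: the tests.* A *monomial* is $\phi$ times a product of factors $f_x$ or $\min(f_x,f_{x'})$ that names at most $L$ rivals in total, counted with multiplicity.

Post the anchor together with these rivals, using independent noise for different factors and shared noise within each minimum. By (2) and (3), the average of the monomial over $z_0$ is a test. These tests, over all anchors and both choices of $\gamma$, form $\mathcal Q$.

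By (1), $S_M$ is a combination, with coefficients in $[-1,1]$, of at most $2\ell$ averaged monomials $\phi f_{x_1}\cdots f_{x_s}$ with $s\le L$. It suffices to control these.

*Step 2: a tree of approximations.* For a nonnegative function $h$ of $\omega$ and $i\ge1$, apply Lemma 9 to the distribution $h\,d\mu/\mu(h)$. This gives a set $\mathcal N_i\subseteq\mathcal F$ and a map $\pi_i:\mathcal F\to\mathcal N_i$ such that
$$|\mathcal N_i|\le\chi\rho^{-2i},\qquad \mu\big(h\,|f-\pi_if|\big)\le\rho^i\mu(h)\quad\text{for all }f\in\mathcal F.$$
If $\mu(h)=0$, any singleton will do. We fix one such choice for each $h$ and $i$.

Build a tree of depth $L$ whose nodes are triples $(P,h,e)$, with root $(\phi,\phi,0)$. Using the nets for $h$, give the node $(P,h,e)$ the following children:

- type $0$: the triple $(Pf,\ h,\ e)$ for each $f\in\mathcal N_1$;
- type $i$, for $1\le i<r-e$: the triple $\big(P(f-\pi_if),\ h|f-\pi_if|,\ e+i\big)$ for each $f\in\mathcal N_{i+1}$.

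By induction, every node satisfies $|P|\le h$, $\mu(h)\le\rho^e$ and $e\le r-1$. Moreover, $h$ is $\phi$ times at most $e$ absolute differences.

The *remainders* of a node are the functions $R=h\,|f-\pi_{r-e}f|$ for $f\in\mathcal F$. Each has $\mu(R)\le\rho^r=\varepsilon$ and contains at most $r$ absolute differences.

Expand every $P$ and every $R$, using $|f-f'|=f+f'-2\min(f,f')$. Since $2r\le L$, each becomes a combination of monomials whose coefficients have absolute sum at most $2^L$. Put all these monomials into $Q_\mu$. Then
$$|\nu(P)-\mu(P)|\le2^L\delta,\qquad \mu(R)\le\varepsilon,\qquad\nu(R)\le\varepsilon+2^L\delta.\tag{4}$$

*Step 3: accuracy.* Take a node $(P,h,e)$ of depth less than $L$, and take $f\in\mathcal F$. Put $m=r-e$ and $f^{(m)}=\pi_mf$, and let $f^{(i)}=\pi_if^{(i+1)}$ for $1\le i<m$. Then
$$Pf=Pf^{(1)}+\sum_{i=1}^{m-1}P\big(f^{(i+1)}-\pi_if^{(i+1)}\big)+P(f-\pi_mf).$$
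The first $m$ terms are the $P$-components of children. The last is at most a remainder in absolute value, and it stays so when multiplied by further members of $\mathcal F$.

Apply this identity to $f_{x_1},\dots,f_{x_s}$ in turn, starting from the root. It writes $\phi f_{x_1}\cdots f_{x_s}$ as a sum of at most $r^L$ node functions $P$ and at most $Lr^L$ terms dominated by remainders. By (4), its means under $\mu$ and $\nu$ differ by $O_\ell(\varepsilon+\delta)$.

*Step 4: size.* A path from the root has a sequence of types $(i_1,\dots,i_j)$ with sum at most $r-1$, and there are $O_\ell(1)$ such sequences. The number of paths with a given sequence is at most
$$\prod_{t=1}^{j}\chi\rho^{-2(i_t+1)}\le\chi^L\rho^{-2(L+r-1)}\le\chi^L\varepsilon^{-6},$$
because $L+r-1\le3r$.

A step of type $0$ changes neither $(h,e)$ nor the nets. So every pair $(h,e)$ is reached by a path with no such step. On these paths $i_t+1\le2i_t$, so there are $O_\ell(\chi^L\varepsilon^{-4})$ pairs. Each pair has at most $|\Gamma|=\tilde O(\varepsilon^{-2})$ remainders.

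One anchor therefore needs $\tilde O(\chi^L\varepsilon^{-6})$ tests. Multiplying by the $\tilde O(\varepsilon^{-2})$ anchors gives the claimed $N$. $\blacksquare$

*Proof of Theorem 3.* In each case below, we round $\varepsilon$ down to a power of two. If it exceeds $1/(5\ell)$, the trivial bound $T$ suffices.

With $A$ arms and rewards in $[0,1]$ fixed in advance, Exp3 has regret $O(\sqrt{TA\log A})$ (Auer et al., 2002). Run it on $\mathcal M$, posting $M^z$ for arm $M$ with all noise drawn in advance. By Theorem 2, the regret is $\tilde O(\varepsilon T+\varepsilon^{-\ell}\sqrt T)$. Taking $\varepsilon=T^{-1/(2\ell+2)}$ gives $d=2\ell+2$.

With either of our certificates, Proposition 6 gives regret $\tilde O(\varepsilon T+\sqrt{NT/\varepsilon})$. This is $\tilde O(\varepsilon T)$ for each of the following choices.

| Certificate | $N$, up to $\tilde O$ | $\varepsilon$ |
|---|---|---|
| Proposition 7 | $\varepsilon^{-\ell-1}$ | $T^{-1/(\ell+4)}$ |
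| Proposition 10 | $\varepsilon^{-(\ell-1)/2-8}$ | $T^{-2/(\ell+21)}$ |
| Proposition 10 | $K^{\ell-1}\varepsilon^{-8}$ | $(K^{\ell-1}/T)^{1/11}$ |

For $\ell\le2$, the Exp3 bound already implies all the stated bounds. $\blacksquare$

**Technical contribution.** The factor $\varepsilon^{-1/2}$ from the crossing bound is paid once for each rival. The cost of refining the nets to accuracy $\varepsilon$ is shared among all the rivals. This is why the bound on $d$ exceeds $\ell/2$ by only an absolute constant.

### 3.3 Proof of Theorem 4

**Proof idea.** We fix a strictly concave price curve $V$ and use its supporting lines as tariffs. For each $g\le\ell$, a pair of buyers forces the seller to spend one tariff on a line touching $V$ in a range $I_g$. Moving the line within that range shifts revenue between the two buyers and leaves their total unchanged.

A few *probe* buyers have values just below $V$, except at random quantities where their values equal $V$. A hidden parity guarantees that every probe buys from one particular menu.

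**The price curve.** We use unnormalized values and rescale at the end. Let $K_0=20\ell n$. All valuations below are extended as constants beyond $K_0$.

For $g=1,\dots,\ell$, let $\alpha_g=100^{\ell-g+1}$ and $m_g=20n(g-1)+3n$. On the block $20n(g-1)<k\le20ng$, define
$$D(k)=\begin{cases}\alpha_g(m_g-k+1),&k\le m_g-n,\\ n\alpha_g-(k-m_g+n),&k>m_g-n.\end{cases}$$
On this block $0.82\,n\alpha_g\le D(k)\le3n\alpha_g$. So $D(1),\dots,D(K_0)$ is a strictly decreasing sequence of positive integers. Put
$$W=\sum_{k\le K_0}D(k),\qquad B=2^{\ell+1}W,\qquad V(k)=B+\sum_{i\le k}D(i),\qquad H=B+W.$$
Then $W\ge100^\ell n^2$ and $H=O_\ell(n^2)$.

Let $\tau_k$ be the tariff that charges $\tau_k(y)=V(k)+(y-k)D(k)$ for $y$ units. Its up-front fee is at least $B$, and $\tau_k\ge V$ on $\{1,\dots,K_0\}$ by concavity.

Let $I_g=\{m_g-2n,\dots,m_g-n\}$. For $k=m_g-x\in I_g$,
$$V(k)+\tau_k(m_g)=2V(m_g-x)+\alpha_gx(x+1)=:R_g.\tag{5}$$
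The value $R_g$ does not depend on $x$. Indeed, increasing $x$ by one lowers $2V(m_g-x)$ by $2\alpha_g(x+1)$ and raises $\alpha_gx(x+1)$ by the same amount.

Let $p_g=\tau_{m_g-2n}(m_g)$. Then $p_g\le V(m_g)+5n^2\alpha_g\le V(m_g+17n)\le H$. We claim that
$$\tau_k(m_g)\le p_g\le\tau_{k'}(m_g)\qquad\text{for }k\in I_g,\ k'\in I_{g'},\ g'\ne g.\tag{6}$$
The first inequality follows from (5), since $V$ is increasing. If $g'<g$, then $\tau_{k'}$ is at least $\tau_{m_g-2n}$ at $m_g-2n$ and is steeper, which gives the second. If $g'>g$, its slope is at most $0.03\,n\alpha_g$, and so
$$\tau_{k'}(m_g)\ge V(m_g+17n)-17n\cdot0.03\,n\alpha_g\ge V(m_g)+13n^2\alpha_g\ge p_g.$$

**The pairs.** Pair $g$ consists of two buyers.

- The *small buyer* values $k$ units at $V(\min\{k,m_g-n\})$ if $k\ge m_g-2n-1$, and at $0$ otherwise.
- The *large buyer* values $k$ units at $p_g$ if $k\ge m_g$, and at $0$ otherwise.

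Write their total payment under a menu $M$ as $R_g-\Delta_g(M)$. Let $\xi=1/(80\ell)$, and call $M$ *tight* if $\Delta_g(M)<\xi$ for all $g$.

**Lemma 11.** *Every menu has $\Delta_g\ge0$ for all $g$. In a tight menu, every tariff charges more than $V(y)-1/4$ for $y$ units, for all $1\le y\le K_0$.*

*Proof.* Suppose the small buyer of pair $g$ buys $k$ units. If $k<m_g-2n$, including $k=0$, the pair pays at most $V(m_g-2n-1)+p_g\le R_g-1$.

Otherwise, let $\tau$ be her tariff, $b$ its per-unit fee, and $u\ge0$ her utility. The large buyer can also use $\tau$, and so pays at most $\tau(m_g)$.

If $k>m_g-n$, the small buyer takes units that add no value, so $b=0$. The pair then pays at most $2V(m_g-n)\le R_g-1$.

In the remaining case $k\in I_g$. She weakly prefers $k$ units to $k-1$, so $b\le D(k)$. The pair pays at most $2(V(k)-u)+(m_g-k)b$. By (5),
$$\Delta_g\ge2u+n\big(D(k)-b\big)\ge0.$$
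For $1\le y\le K_0$, it follows that
$$\tau(y)=\tau_k(y)-u-(y-k)\big(D(k)-b\big)\ge V(y)-20\ell\Delta_g.$$

In a tight menu, every pair is in this last case. Its tariff exceeds $V-1/4$, and its per-unit fee is within $\xi$ of an integer in $D(I_g)$. The sets $D(I_g)$ are disjoint, so these $\ell$ tariffs are distinct. They therefore make up the whole menu. $\blacksquare$

**The probes.** Let $\sigma$ assign a bit to every even $y\le K_0$. For $1\le y\le K_0$, define
$$v_\sigma(y)=\begin{cases}V(y),&y\text{ even and }\sigma_y=1,\\V(y)-1/3,&\text{otherwise.}\end{cases}$$
This is increasing because $D\ge1$.

**Lemma 12.** *Every menu $M$ has a set $E(M)$ of at most $\ell$ even quantities such that the response of $v_\sigma$ depends only on the bits in $E(M)$. If $M$ is tight and all these bits are $0$, then $v_\sigma$ buys nothing.*

*Proof.* For a per-unit fee $b$, let $J(b)$ be the set of $y\in\{1,\dots,K_0\}$ at which $V(y)-by$ is within $1/3$ of its maximum. By concavity, $J(b)$ is an interval. It has at most two elements, because the second differences of $V$ are at most $-1$.

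Every maximizer of $v_\sigma(y)-by$ on $\{1,\dots,K_0\}$ lies in $J(b)$. Larger quantities matter only if $b=0$, when they tie with $K_0$. So the best utility and quantity on a tariff with fee $b$ depend only on the bit of the even element of $J(b)$, if there is one. Let $E(M)$ collect these elements over the tariffs of $M$.

If all these bits are $0$, then $v_\sigma=V-1/3$ on each $J(b_j)$. In a tight menu, Lemma 11 then makes every purchase give negative utility. $\blacksquare$

*Proof of Theorem 4.* Draw a set $Y=\{k_1,\dots,k_\ell\}$ uniformly, with each $k_g$ an even member of $I_g$. The number of possible sets is $Z\ge(n/2)^\ell\ge8$. Let $\theta=\xi/(8\ell W)$.

Given $Y$, the buyers are i.i.d. With probability $1-\theta$, a buyer is uniform among the $2\ell$ members of the pairs. With probability $\theta$, she is a probe, with $\sigma$ uniform subject to $\sum_{y\in Y}\sigma_y$ being odd.

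If $E(M)\ne Y$, then $E(M)$ omits an element of $Y$. In that case the bits in $E(M)$ are independent and uniform.

*Revenue.* Consider the menu $\{\tau_k:k\in Y\}$. Small buyer $g$ pays at least $V(k_g)$. Large buyer $g$ pays $\tau_{k_g}(m_g)$, by (6). Every probe has a bit equal to $1$ in $Y$, so she buys and pays at least $B$. By (5), the expected revenue per round is at least
$$R^*=\frac{1-\theta}{2\ell}\sum_gR_g+\theta B.$$

No probe pays more than $B+W$. Lemmas 11 and 12 therefore give the following bounds on expected revenue.

- Every menu earns at most $R^*+\theta W$.
- A menu that is not tight earns at most $R^*+\theta W-\xi/(4\ell)=R^*-\theta W$.
- A tight menu with $E(M)\ne Y$ collects at most $(1-2^{-\ell})(B+W)\le B-W$ from a probe in expectation. It too earns at most $R^*-\theta W$.

Let $U$ be the number of rounds with $E(M_t)=Y$. The expected regret is then at least $\theta W(T-2\,\mathbb EU)$.

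*Information.* Consider a reference run in which probes have fully uniform bits. This run is independent of $Y$, so in each of its rounds $E(M_t)=Y$ with probability at most $1/Z$.

By Lemma 12, the true run can be coupled to agree with the reference run until a probe first meets a menu with $E(M_t)=Y$. The probability that this ever happens is at most $\theta T/Z$. Since $T\le n^{\ell+2}$ and $W\ge100^\ell n^2$, we have $\theta T\le Z/8$. Hence
$$\mathbb EU\le\frac TZ+T\cdot\frac{\theta T}{Z}\le\frac T4.$$

For some $Y$, the expected regret is therefore at least $\theta WT/2=T/(1280\ell^2)$. Since $H=O_\ell(n^2)$, this is at least $c_\ell HT/n^2$. Rescaling gives the bound for any $H$.

The last assertion follows by taking $n=\max\{16,\lceil T^{1/(\ell+2)}\rceil\}$. $\blacksquare$

## 4 Discussion

**The cost of a longer menu.** When the number of units is polynomially large in $T$, say $K=T$, the minimax regret is $T^{1-2/(\ell+\Theta(1))}$ up to logarithmic factors. The exponent does tend to $1$ as menus grow, but asymptotically it is four times as far from $1$ as the parameter count suggests. When the number of units is fixed, the exponent is at most $10/11$, and the cost of a longer menu appears as a power of $K$.

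**Computational Efficiency.** The algorithms of Balcan and Beyhaghi (2024) are explicit and run in polynomial time for fixed $\ell$. Our improved exponents come from minimax duality, and we claim no comparable running time. Our bounds also hide factors that grow quickly with $\ell$.

**Open Directions.** We do not determine the exact exponent for any individual $\ell$. For long menus, an additive gap of $19/2$ remains between our bounds on $d$. For $\ell\le2$, we do not improve the exponent of $T$. It would also be useful to attain Theorem 3 with an explicit algorithm that runs in polynomial time for fixed $\ell$.

## A Missing Proofs of Sections 2 and 3

### A.1 Signed Menus

*Proof of Lemma 1.* Allow the buyer to take zero units on any posted tariff and pay its up-front fee. This adds no option better than leaving. Her best utility on tariff $i$ is then its score minus $c$.

If $c>0$, some posted up-front fee is zero. In that case leaving is the same as taking zero units on that tariff, and the top score is at least $c$. If $c=0$, a positive score beats leaving. So if $j$ wins, all utility-maximizing options lie on tariff $j$. The tie rule selects $k_v(b_j)$ units, which gives the stated payment.

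For the second claim, let $P_i=\{a_i+c+kb_i:0\le k\le K\}$. Almost surely the following all hold:

- the score of $j$ differs from $0$ and from every other score;
- $P_j$ is disjoint from every other $P_i$;
- $0\notin P_j$ if $c=0$.

If $j$ wins, the payment lies in $P_j$. If it does not, then either the buyer takes an option on another tariff, or $c=0$ and she leaves. In both cases the payment lies outside $P_j$. $\blacksquare$

### A.2 From Certificates to Regret

*Proof of Proposition 6.* Consider an auxiliary game in which the learner has two kinds of action in each round.

- She may choose $M\in\mathcal M$, earn $S_M(v_t)$, and observe nothing.
- She may choose $q\in\mathcal Q$, earn $0$, and observe a bit with mean $q(v_t)$.

Her regret is measured against $\max_{M\in\mathcal M}\sum_tS_M(v_t)$. The seller can simulate any policy for this game and earn at least as much in expectation. By Theorem 2, the true regret exceeds the auxiliary regret by at most $(5\ell+3)\varepsilon T$.

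The learner has finitely many deterministic policies, and payoffs are bounded. We use the minimax theorem for bounded games in which one player has finitely many pure strategies. It says that the optimal worst-case regret of a randomized policy equals the supremum, over finitely supported priors on $(v_1,\dots,v_T)$, of the optimal Bayesian regret. So it suffices to analyze Algorithm 2 under such a prior.

Let $A\in\mathcal M$ maximize $\sum_tS_M(v_t)$, with a fixed rule for ties. Condition on the history before round $t$. Let $p$ be the law of $A$, let $\mu$ be the law of $v_t$, and let $\mu_M$ be the law of $v_t$ given also $A=M$. Define
$$\delta_t=\sum_Mp(M)\max_{q\in Q_\mu}|\mu_M(q)-\mu(q)|.$$

Given the history, the learner's action is independent of $(A,v_t)$. By Definition 5 and $|S_M|\le1$, the conditional regret of the round is
$$\sum_Mp(M)\big(\mu_M(S_M)-(1-\varepsilon)\mu(S_M)\big)\le\varepsilon+\Lambda(\varepsilon+\delta_t).\tag{7}$$

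Let $\mathcal I_t$ be the mutual information, given the history, between $A$ and the round's action and observation. Write $\operatorname{kl}$ for the relative entropy between two Bernoulli distributions. Pinsker's and Jensen's inequalities give
$$\mathcal I_t=\frac{\varepsilon}{|Q_\mu|}\sum_{q\in Q_\mu}\sum_Mp(M)\operatorname{kl}\big(\mu_M(q),\mu(q)\big)\ge\frac{2\varepsilon}{N}\,\delta_t^2.$$

By the chain rule, $\sum_t\mathbb E\,\mathcal I_t$ is at most the entropy of $A$, and hence at most $\ln|\mathcal M|$. By the Cauchy–Schwarz inequality,
$$\sum_t\mathbb E\,\delta_t\le\sqrt{\frac{NT\ln|\mathcal M|}{2\varepsilon}}.$$
Summing (7) over the rounds completes the proof. $\blacksquare$
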